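\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{A direct proof that a more informative quantum statistical model need
not be mapped to a less informative one by a trace preserving positive map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

One statistical model is called more informative than another if it allows a
statistician to do at least as well in every decision problem. For finite
classical models, the randomization criterion of Blackwell and Le Cam says that
this happens exactly when a transition probability carries the first model to
the second (see \cite{Torgersen}).

The same comparison can be made between quantum models
\cite{Buscemi,Jencova:12,Matsumoto:10}. Let $\{\rho_\theta\}_{\theta\in\Theta}$
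and $\{\sigma_\theta\}_{\theta\in\Theta}$ be finite families of density
matrices. A decision rule with values in a finite set $\mathcal{D}$ is now a
measurement, that is, a family of matrices $M_d\geq0$ with
$\sum_{d\in\mathcal{D}}M_d=\mathbf{1}$. The relation
$\{\rho_\theta\}\geq^{c}\{\sigma_\theta\}$ means that, given any $\mathcal{D}$,
any losses $l_\theta:\mathcal{D}\to\mathbb{R}$ and any measurement $\{M_d\}$,
some measurement $\{M'_d\}$ satisfies
\[
\sum_{d}l_\theta(d)\tr M'_d\rho_\theta\leq
\sum_{d}l_\theta(d)\tr M_d\sigma_\theta,\quad\forall\theta\in\Theta.
\]
The quantum counterpart of a transition probability is a trace preserving
linear map $\Gamma$, positive or completely positive, with
\begin{equation}
\Gamma(\rho_\theta)=\sigma_\theta,\quad\forall\theta\in\Theta.
\label{transform}
\end{equation}
The existence of a completely positive $\Gamma$ characterizes a stronger order,
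defined by quantum decision problems \cite{Jencova:14,Matsumoto:10}. For
$\geq^{c}$ a positive $\Gamma$ is enough, since one can take
$M'_d=\Gamma^{*}(M_d)$.

Matsumoto \cite{Matsumoto:14} showed by an example that $\geq^{c}$ can hold
when not even a positive $\Gamma$ exists. To verify $\geq^{c}$, he uses a
criterion of \cite{Jencova:12,Matsumoto:10}, which rests on the comparison
theorem for classical binary experiments \cite{Torgersen-finite}. It reduces
the problem to the inequalities
\begin{equation}
\Vert\rho_0-t\rho_1\Vert_1\geq\Vert\sigma_0-t\sigma_1\Vert_1,
\quad\forall t\geq0,
\label{norms}
\end{equation}
which he checks by evaluating both trace norms and treating $t\leq1$ and
$t\geq1$ separately. In this note we prove his result, for the same example and
for all parameters for which it holds, by writing down $M'$. The proof uses
neither a comparison theorem nor (\ref{norms}). Its only matrix computation is
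to find the eigenvalues of $\sigma_0-\sigma_1$.

From now on $\Theta=\{0,1\}$. We need one fact about probability
distributions. It is the well-known splitting behind Doeblin's minorization and
the maximal coupling, called degradation of an erasure channel in information
theory (see \cite[Section I]{MakurSingh}, and \cite{George,Hirche} for quantum
versions). Our contribution is only the observation that it can replace the
comparison theory in Matsumoto's proof.

\begin{lemma}
\label{split}
Let $0<\alpha<1$, and let $q_0,q_1$ be probability distributions on
$\mathcal{D}$ with $\sum_d|q_0(d)-q_1(d)|\leq2\alpha$. Then there are
probability distributions $r_0,r_1,r_2$ on $\mathcal{D}$ such that
\[
q_\theta=\alpha r_\theta+(1-\alpha)r_2,\quad\theta=0,1.
\]
\end{lemma}

\begin{proof}
The function $m:=\min(q_0,q_1)=\frac12(q_0+q_1-|q_0-q_1|)$ has sum
$s\geq1-\alpha>0$. Put $r_2:=m/s$. Then $(1-\alpha)r_2\leq m\leq q_\theta$, so
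$r_\theta:=(q_\theta-(1-\alpha)r_2)/\alpha$ is nonnegative, and its sum is $1$.
\end{proof}

\medskip

Here is the example of \cite{Matsumoto:14}. Let $E_0,E_1,E_2$ be the
projections onto the coordinate axes of $\mathbb{C}^3$. For
$\alpha,\beta\in[0,1]$, put
\[
\rho_\theta=\alpha E_\theta+(1-\alpha)E_2,\qquad
\sigma_\theta=|\psi_\theta\rangle\langle\psi_\theta|,
\]
where $\psi_0=(1,0)^{T}$ and $\psi_1=(\sqrt{1-\beta^2},\beta)^{T}$.

\begin{theorem}
\label{main}
{\rm\cite{Matsumoto:14}} Suppose $0<\beta\leq\alpha<1$. Then no trace
preserving positive map satisfies (\ref{transform}). Nevertheless, for every
measurement $\{M_d\}$ on $\mathbb{C}^2$ there is a measurement $\{M'_d\}$ on
$\mathbb{C}^3$ with
\begin{equation}
\tr M'_d\rho_\theta=\tr M_d\sigma_\theta,\quad\forall d,\ \forall\theta.
\label{same}
\end{equation}
In particular, $\{\rho_\theta\}\geq^{c}\{\sigma_\theta\}$.
\end{theorem}

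\begin{proof}
For the first assertion we use, as in \cite{Matsumoto:14}, the part that
$\rho_0$ and $\rho_1$ have in common. If $\Gamma$ existed,
$A:=(1-\alpha)\Gamma(E_2)$ would satisfy $0\leq A\leq\sigma_\theta$ for both
$\theta$. Hence $A$ would vanish on $\ker\sigma_0$ and on $\ker\sigma_1$. These
two lines span $\mathbb{C}^2$ because $\beta>0$. So $A=0$, which contradicts
$\tr A=1-\alpha>0$.

For the second assertion, put $q_\theta(d):=\tr M_d\sigma_\theta$. The matrix
\[
\sigma_0-\sigma_1=\beta
\begin{bmatrix}
\beta&-\sqrt{1-\beta^2}\\
-\sqrt{1-\beta^2}&-\beta
\end{bmatrix}
\]
has trace $0$ and determinant $-\beta^2$, so its eigenvalues are $\pm\beta$.
Since $M_d\geq0$,
\[
\sum_d|q_0(d)-q_1(d)|\leq\sum_d\beta\tr M_d=2\beta\leq2\alpha.
\]
Take $r_0,r_1,r_2$ from Lemma \ref{split}. As they are probability
distributions,
\[
M'_d:=\operatorname{diag}\bigl(r_0(d),\,r_1(d),\,r_2(d)\bigr)
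\]
is a measurement, and
$\tr M'_d\rho_\theta=\alpha r_\theta(d)+(1-\alpha)r_2(d)=q_\theta(d)$.
\end{proof}

\medskip

The proof is now complete. We add two remarks to show that nothing in
\cite{Matsumoto:14} has been lost.

First, the theorem covers every $(\alpha,\beta)\in[0,1]^2$ for which the states
form a counterexample. The restrictions $\beta>0$ and $\alpha<1$, which the
argument of \cite{Matsumoto:14} also uses, cannot be dropped. Indeed,
(\ref{transform}) is satisfied by $\Gamma(X)=(\tr X)\sigma_0$ if $\beta=0$, and
by $\Gamma(X)=X_{00}\sigma_0+(X_{11}+X_{22})\sigma_1$ if $\alpha=1$. If
$\alpha<\beta$, then $\geq^{c}$ fails for the problem of guessing $\theta$. The
eigenprojections $M_0,M_1$ of $\sigma_0-\sigma_1$ for $\beta,-\beta$ give total
error $\tr M_1\sigma_0+\tr M_0\sigma_1=1-\beta$, while
$\rho_\theta\geq(1-\alpha)E_2$ forces
$\tr M'_1\rho_0+\tr M'_0\rho_1\geq1-\alpha$ for every measurement
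$\{M'_0,M'_1\}$.

Second, for $0<\beta\leq\alpha<1$ the inequalities (\ref{norms}) become a
consequence of the theorem. Given a real $t$, let $\{M_d\}$ consist of the
eigenprojections of $\sigma_0-t\sigma_1$. Then (\ref{same}) gives
\begin{align*}
\Vert\sigma_0-t\sigma_1\Vert_1
&=\sum_d\bigl|\tr M'_d(\rho_0-t\rho_1)\bigr|\\
&\leq\sum_d\tr M'_d\,|\rho_0-t\rho_1|
=\Vert\rho_0-t\rho_1\Vert_1.
\end{align*}

\end{document}
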